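# ESTIMATING THE MEAN OF AN ARBITRARY FINITE POPULATION: WHEN IS THE NORMAL TAIL ATTAINABLE?

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn without replacement from $N$ real numbers about which nothing is known. Suppose that $n/N\to f\in(0,1)$, and let $f^*=(3-\sqrt3)/2\approx0.634$. For $f<f^*$ and each sufficiently large $z$, we construct a randomized estimator of the population mean whose error exceeds $z+o(1)$ standard errors, on either side, with probability at most $1-\Phi(z)$. The standard error is that of the sample mean, including the finite population correction. The bound holds for every population, and the estimator uses neither the range nor the variance.

The multiplier $z$ is best possible. For $f\ge f^*$ no estimator attains it at any $z\ge1$, even if the variance is known. The positive result follows from an inequality for Bernoulli sampling that has no remainder term. The threshold for "sufficiently large" is not evaluated.

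## 1. Introduction and key results

Let $x_1,\dots,x_N$ be real numbers with mean $\mu$ and variance $\sigma^2=N^{-1}\sum(x_i-\mu)^2$. Let $X_1,\dots,X_n$ be drawn from them without replacement. The sample mean $\bar X_n$ has variance
$$\sigma_n^2=(1-f_n)\sigma^2/n,\qquad f_n=(n-1)/(N-1).$$
Write $\bar\Phi=1-\Phi$ for the standard normal tail. Much of survey practice rests on the approximation
$$P[\bar X_n-\mu>z\sigma_n]\approx\bar\Phi(z).\tag{1.1}$$
Hájek (1960) showed that the underlying limit theorem requires a Lindeberg condition. That condition involves the unobserved units, so it cannot be checked from the sample.

Serfling (1974) proved an exponential inequality for $\bar X_n$ that holds for all populations and contains a finite population correction. It measures spread by the range, and he asked for a version in terms of $\sigma^2$. For the sample mean, the normal exponent $z^2/2$ is not available in general. A population with $j$ ones and $N-j$ zeros gives a binomial limit as $n/N\to f$, and for $f\ne\frac12$ the binomial rate function lies below its quadratic approximation on one side of the mean. Accordingly, the variance bounds of Bardenet and Maillard (2015) and Greene and Wellner (2017) also involve the range. The intervals of Shekhar and Ramdas (2026) likewise concern bounded populations.

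The sample mean is minimax for squared error (Bickel and Lehmann, 1981), but other estimators can have better tails. For independent observations, Catoni (2012) obtained error $(1+o(1))\sigma\{2\log(1/\alpha)/n\}^{1/2}$ at error level $\alpha$ when $\sigma$ is known. Van Parys and Zwart (2026) treat such estimators by convex analysis. Lee and Valiant (2022) obtained the same error, as $\alpha\to0$, with $\sigma$ unknown. These bounds have no finite population correction, and at a fixed level they exceed the normal quantile.

We ask whether some estimator turns (1.1) itself into an inequality valid for every population. The answer depends on the position of the sampling fraction relative to
$$f^*=(3-\sqrt3)/2 .$$

**COROLLARY 1.1.** *Let $I$ be a compact subset of $(0,f^*)$. There are positive constants $z_0,c,C$, depending only on $I$, with the following property. Suppose that*
$$n/N\in I,\qquad z\ge z_0,\qquad \delta:=\{(z^2+\log n)/n\}^{1/2}\le c .$$
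*Then there is a randomized estimator $\hat\mu$, computed from $X_1,\dots,X_n$, $N$ and $z$ alone, such that for every population and each choice of sign,*
$$P[\pm(\hat\mu-\mu)>(1+C\delta)z\sigma_n]\le\bar\Phi(z).\tag{1.2}$$

To state the converse, let $w_{n,N}(z)$ be the infimum of the $w\ge0$ for which some randomized estimator satisfies
$$P[\pm(\hat\mu-\mu)>w\sigma_n]\le\bar\Phi(z)$$
for both signs and all populations of size $N$.

**COROLLARY 1.2.** *Let $N\to\infty$ and $n/N\to f\in(0,1)$, with $z$ fixed.*

(a) *If $f<f^*$, there is a finite $z_0(f)$ such that $w_{n,N}(z)\to z$ for every $z\ge z_0(f)$.*

(b) *If $f\ge f^*$, then $\liminf w_{n,N}(z)>z$ for every $z\ge1$.*

*Both statements remain true if the estimator may use $\sigma$.*

Thus, below $f^*$ and at high fixed confidence, the usual normal margin of error is exactly the asymptotic minimax margin over all populations. Not knowing the variance costs nothing there.

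Section 2 proves the main inequality, Theorem 2.1, for Bernoulli sampling. Lemma 2.2 reconciles the exponential bounds belonging to two different candidate variances, up to the critical fraction. It handles samples in which large values carry an appreciable part of the variance. For nearly normal populations there is almost no room to spare. There we cancel the skewness term, smooth out lattice effects, and show that what remains is negative.

Several devices are borrowed. Influence functions defined by exponential moment inequalities are due to Catoni, who also uses Lepski's method of intersecting intervals over candidate variances. A data-dependent scale with a cubic correction appears in Lee and Valiant. Exponential tilting and Esseen's smoothing are classical (Feller, 1971, Chapter XVI).

Section 3 passes to samples of fixed size, and Section 4 gives applications. Section 5 contains the lower bounds.

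## 2. General results

Fix a compact set $I\subset(0,f^*)$. Let $p\in I$, $q=1-p$ and $r=p/q$, so that $r<\sqrt3$. Constants $c,C>0$, and those implied by $O(\cdot)$, may depend on $I$. Put
$$d(y)=\min(y^2,y^4).$$
We use the inequalities of Hoeffding (1963): if $L$ is a centered linear combination of independent indicators with coefficients $c_i$, then
$$Ee^L\le\exp\big(\tfrac18\textstyle\sum c_i^2\big),\qquad P[L\ge t]\le\exp\big(-2t^2/\sum c_i^2\big)\quad(t>0).\tag{2.1}$$

Let $k^*=\max\{3/(2+r),\,11/10\}$. For $0<k\le k^*$ define
$$G(v)=\log\frac{e^{pv}-q}{p},\qquad \Psi_k(y)=\frac1k\,G\big(k(y+\tfrac12qy^2)\big).$$
The function $\Psi_k$ is finite on the whole line, because
$$2r^{-1}\log(1+r)>\max\{4/(2+r),\,1.16\}>k^*.$$
It is nonincreasing in $k$, since $G$ is concave and $G(0)=0$. For a Bernoulli$(p)$ variable $\xi$,
$$E\exp\{k\xi\Psi_k(y)\}=\exp\{k(py+\tfrac12pqy^2)\}.\tag{2.2}$$

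Three lemmas precede the theorem. The first is needed only at the critical value of $r$.

**LEMMA 2.1.** *Let $r=\sqrt3$, $s>0$ and $0<t\le\frac12$. Put $u=s-t$ and $v=st$. Then*
$$\frac{e^{2t}+e^{-2s}}2+\frac{e^{2t}-e^{-2s}}{2(s+t)}\Big[r+(1+r)u-\big(2+\tfrac23r\big)v-\tfrac4{15}v^2\Big]\le1+r.\tag{2.3}$$

PROOF. Put $A=s\coth s-1$, $B=t\coth t-1$ and $M=(sB+tA)/(s+t)$. The right side minus the left, multiplied by $e^uv/(\sinh s\sinh t)$, equals
$$r\frac{sA+tB}{s+t}-\frac{rv}3-2(1+r)v\frac{A-B}{s+t}+\big(2+\tfrac23r\big)vM+rAB+\tfrac4{15}v^2(1+M).\tag{2.4}$$
Let $\lambda$ take the value $(j\pi)^{-2}$ with probability $6(j\pi)^{-2}$, for $j\ge1$. Then $E\lambda=1/15$. The partial fraction expansion of $\coth$ gives $A=\frac13s^2E(1+\lambda s^2)^{-1}$, and similarly for $B$. With
$$\Lambda=(1+\lambda s^2)(1+\lambda t^2)=(1+\lambda v)^2+\lambda u^2,$$
we obtain
$$\frac{sA+tB}{s+t}=E\frac{u^2+v+\lambda v^2}{3\Lambda},\qquad \frac{A-B}{s+t}=E\frac u{3\Lambda},\qquad M=E\frac{v(1+\lambda v)}{3\Lambda}.$$
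Also $B\ge\frac{59}{180}t^2$, so that $3rAB\ge0.56\,v^2E\Lambda^{-1}$.

Drop $M$ from the last term of (2.4). Three times (2.4) is then at least
$$E\{[c_1u^2-2(1+r)uv+c_2v^2]/\Lambda\},$$
where, because $\lambda\le\pi^{-2}$,
$$c_1=r(1-\lambda v)+\tfrac45\lambda v^2\ge r(1-\lambda v+\lambda^2v^2),$$
$$c_2=(2+\tfrac23r-r\lambda)(1+\lambda v)+0.56+\tfrac45(1+\lambda v)^2\ge4.33(1+\lambda v).$$
Hence $c_1c_2\ge4.33\sqrt3>(1+r)^2$, and the quadratic form is nonnegative. □

**LEMMA 2.2.** *Let $\theta+\theta'=1$ with $\theta,\theta'\ge\theta_0>0$. There are $k,k'\in[\theta_0,k^*]$ such that $\theta/k+\theta'/k'=1$ and*
$$\theta\,\Psi_k(y/\theta)+\theta'\,\Psi_{k'}(-y/\theta')\ge c\,d(y)\qquad\text{for all real }y.\tag{2.5}$$
*Here $c>0$ depends only on $I$ and $\theta_0$. If $\theta=\frac12$, one may take $k=k'=1$.*

PROOF. Put $h=2\theta-1$ and $\gamma_*=3/(1+2\sqrt3)=0.6720\ldots$. Define
$$\gamma=\begin{cases}(1+2r)/3,&r\le1,\\ \min\{\gamma_*+|h|/2,\ 0.9\},&r>1.\end{cases}$$
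Let $\alpha=(1+\gamma h)/2$, $\alpha'=1-\alpha$, $k=\theta/\alpha$ and $k'=\theta'/\alpha'$. Both $k$ and $k'$ are at most $\min\{2/(1+\gamma),\,1+(1-\gamma)|h|\}\le k^*$. These choices are symmetric in $\theta$ and $\theta'$, so we may assume $w=qy>0$.

*Reduction to a derivative.* Set
$$a=\frac{w+w^2/(2\theta)}{\alpha},\quad b=\frac{w-w^2/(2\theta')}{\alpha'},\quad X=1+\frac w\theta,\quad Y=1-\frac w{\theta'} .$$
Let $H(v)=qG(v/q)$, so that $H'(v)=r/(1+r-e^{-rv})\ge p$. The left side of (2.5), multiplied by $q$, is $\alpha H(a)+\alpha'H(-b)$. This vanishes at $w=0$ and has derivative $XH'(a)-YH'(-b)$.

For $w\ge\theta'$ the derivative is at least $pw$. For $0<w<\theta'$ it equals $H'(a)H'(-b)\Delta$, where
$$\Delta=X-Y-X\,\frac{e^{rb}-1}r-Y\,\frac{1-e^{-ra}}r .$$
It therefore suffices to prove $\Delta\ge cw^3$ for $0<w<\theta'$. In this range $a,b,X,Y$ are positive and $b\le k'/2$.

Substitution gives
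$$X-Y=\frac{4w}{1-h^2},\qquad ab=\frac{w^2\{1-(w+h)^2\}}{\alpha\alpha'(1-h^2)} .$$
It also gives, for any $\kappa$, the identity
$$P_\kappa:=(X-Y)\Big[1+\frac{r(a-b)}2-\frac{\kappa ab}4\Big]-Xb-Ya=\frac{w\,\Pi_\kappa}{\alpha\alpha'(1-h^2)},\tag{2.6}$$
where
$$\Pi_\kappa=(1-\gamma^2)h^2+\{3-(1+2r)\gamma\}hw+(2+2r-\kappa)w^2+w^2\,\frac{(2r+2r\gamma-\kappa)h^2+\kappa(w+h)^2}{1-h^2}.$$
Since $(e^v-1)/v\le(1-v/2)^{-1}$ for $v<2$, we have
$$(1-rb/2)(1+ra/2)\,\Delta\ge P_{2r+r^2}.\tag{2.7}$$

*The range $r\le1$.* The last term of $\Pi_{2r+r^2}$ is nonnegative. The other three sum to $(1-\gamma^2)(h+\frac32w)^2+rw^2$. Thus (2.7) gives $\Delta\ge cw^3$.

*The range $1<r<\sqrt3$.* Here $\gamma$, and hence $a$ and $b$, do not depend on $r$. With this $\gamma$ held fixed, $\Delta$ is concave in $r$. At $r=1$, since $\gamma>\frac23$,
$$\Pi_3\ge(1-\gamma^2)h^2+3(1-\gamma)hw+w^2\ge w^2/2,$$
so that $\Delta\ge cw^3$. It remains to show that $\Delta\ge0$ at $r=\sqrt3$.

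Take $r=\sqrt3$, $s=ra/2$ and $t=rb/2<\frac12$. Put $\zeta=(X+Y)(s+t)/(X-Y)$. In the notation of Lemma 2.1,
$$\frac{r\Delta}{X-Y}=1+r-\frac{e^{2t}+e^{-2s}}2-\zeta\,\frac{e^{2t}-e^{-2s}}{2(s+t)},$$
$$\frac{rP_{2r+2}}{X-Y}=r+(1+r)u-\big(2+\tfrac23r\big)v-\zeta .$$
That lemma gives $\Delta\ge0$ whenever the last expression is at least $\frac4{15}v^2$. By (2.6), and because $4r^3/15<1.4$, it is enough to have
$$\Pi_{2r+2}\ge\frac{1.4\,w^4\{1-(w+h)^2\}^2}{(1-\gamma^2h^2)(1-h^2)^2}.\tag{2.8}$$
Let $h_0=2(0.9-\gamma_*)=0.4559\ldots$. There are three cases.

(i) Let $h\ge0$. Then $h<w+h<1$, so the right side of (2.8) is at most $1.4w^4/(1-h^2)$. Using $(w+h)^2\ge w^2+h^2$ and $\gamma-\gamma_*\le h/2$, we get
$$\Pi_{2r+2}\ge\frac{(2r+2)w^4}{1-h^2}+h^2\Big[1-\gamma^2-\frac{1+2r}2\,w+2r(1+\gamma)w^2\Big].$$
The bracket is positive, because $(1+2r)^2/4<5<8r(1+\gamma)(1-\gamma^2)$ for $\gamma_*\le\gamma\le0.9$. So (2.8) holds.

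(ii) Let $-h_0\le h<0$. Then $\gamma-\gamma_*=|h|/2$. Since $w<(1+|h|)/2$, we have $(1-h^2)w\ge2(1-|h|)w^2$. Therefore
$$(1-h^2)\Pi_{2r+2}\ge w^2\big[\{(1+2r)(1-|h|)+2r\gamma-2\}h^2+(2r+2)(w+h)^2\big].$$
The expression in braces decreases in $|h|$ and exceeds $3.54$ at $|h|=h_0$. By the Cauchy–Schwarz inequality, the right side is at least
$$w^4/(3.54^{-1}+5.46^{-1})>2.14\,w^4 .$$
As $1.4/\{(1-0.81h_0^2)(1-h_0^2)\}<2.13$, (2.8) follows.

(iii) Let $h<-h_0$. Then $\gamma=0.9$, and we use (2.7) instead. We have
$$\Pi_{2r+3}\ge0.19h^2-w(w+h)+6.4\,\frac{w^2(w+h)^2}{1-h^2}.$$
This quadratic in $w(w+h)$ has negative discriminant, because $h^2/(1-h^2)>\frac14$. □

Now define
$$\psi(y)=\tfrac12\{\Psi_1(y)-\Psi_1(-y)\},\qquad J(y)=py+\tfrac12pqy^2-\log\big(q+pe^{\psi(y)}\big).$$

**LEMMA 2.3.** *The function $\psi(y)-py$ is odd, smooth and rapidly decreasing together with its derivatives. Moreover $\psi\le\Psi_1$, and $J\ge c_0d$ for some $c_0>0$. As $y\to0$,*
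$$\psi(y)=y-\tfrac16q(q-p)y^3+O(|y|^5),\qquad J(y)=\tfrac1{24}pq(3q^2-p^2)y^4+O(|y|^5).\tag{2.9}$$
*In particular, $|\psi(y)-y|\le C\min(y^2,|y|^3)$.*

PROOF. The first assertion follows from $G(v)=pv-\log p+\log(1-qe^{-pv})$. Taylor expansion gives
$$\Psi_1(y)=y-\tfrac16q(q-p)y^3+\tfrac1{24}q(3q^2-p^2)y^4+O(|y|^5).$$
By (2.2), $J=\log(q+pe^{\Psi_1})-\log(q+pe^\psi)$, and (2.9) follows.

Lemma 2.2 with $\theta=\frac12$ shows that $\Psi_1>\psi$, and hence $J>0$, away from zero. Finally, $3q^2>p^2$, and $J(y)/y^2\to pq/2$ as $|y|\to\infty$. Compactness gives $J\ge c_0d$. □

Let $y_1,\dots,y_N$ be any real numbers. In *Bernoulli sampling*, $y_i$ is observed when $\xi_i=1$, where the $\xi_i$ are independent Bernoulli$(p)$ variables. The sample sum $S=\sum\xi_iy_i$ has mean and variance
$$T=p\sum y_i,\qquad V=pq\sum y_i^2 .$$

**THEOREM 2.1.** *For each compact $I\subset(0,f^*)$ there is a $z_0$ with the following property. For $p\in I$ and $z\ge z_0$, there is a randomized estimator $\hat T$, computed from $p$, $z$ and the observed values alone, such that for every $N$, every list $y_1,\dots,y_N$ and each choice of sign,*
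$$P[\pm(\hat T-T)>z\sqrt V\,]\le\bar\Phi(z).\tag{2.10}$$

PROOF. We use positive constants $\varepsilon_1$, $\varepsilon$, $M\ge2$ and $\eta\le1/M$. The constant $\varepsilon_1$ is fixed first, in Steps 3 and 4. Then $\varepsilon$ and $M$ are fixed in Step 2, and $\eta$ in Step 1. Finally $z_0$ is taken large.

*The estimator.* Put $\hat V=q\sum\xi_iy_i^2$. If $\hat V=0$, set $\hat T=0$. Otherwise put $\hat\lambda=z/\hat V^{1/2}$. Call the sample *regular* if $\sum\xi_id(\hat\lambda y_i)\le\varepsilon z^2$, and *irregular* if not.

Mark the units independently with probability $\frac12$; only the marks of sampled units are used by the estimator. Let $\sum'$ denote summation over marked sampled units, and put
$$\hat s^2=\frac8p\,\frac{\sum'y_i^4}{\sum'y_i^2}\qquad(0/0=0).$$
Let $U$ be an independent variable with density proportional to $\{\sin(v/4)/v\}^4$. It is symmetric and has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $Z=\hat sU$ if $|\hat sU|\le1/\hat\lambda$, and $Z=0$ otherwise. For a regular sample, set
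$$\hat T=\hat\lambda^{-1}\sum\xi_i\psi_z(\hat\lambda y_i)+Z,\qquad \psi_z(y)=(1-z^{-2})\psi(y)+z^{-2}y.\tag{2.11}$$

For an irregular sample, take $\theta_0=\sqrt p/(2M)$ and define
$$T^+(\beta;y)=\frac1\beta\max_{\theta_0\le k\le k^*}\Big\{\sum\xi_i\Psi_k(\beta y_i)+\frac{z^2}2-\frac{(1+2\eta)z^2}{2k}\Big\}.$$
Let $T^+(y)$ be its infimum over $\hat\lambda/M\le\beta\le\hat\lambda/\sqrt p$. Let $\hat T$ be the point of the interval $[-T^+(-y),T^+(y)]$ nearest to $S$. Step 1 shows that this interval is nonempty.

In distribution, $\hat T$ is odd and homogeneous of degree one in $y$. The case $V=0$ is trivial. We may therefore assume $V=z^2$ and bound $P[\hat T-T>z^2]$. Put
$$D=\sum d(y_i),\qquad A=\hat V/z^2-1 .$$
Then
$$\hat\lambda\ge\sqrt p,\qquad |Z|\le C,\qquad \sum\min(y_i^2,|y_i|^3)\le Cz\sqrt D .$$
Call a unit *small* if $|y_i|\le1$, and *large* otherwise. Large units contribute at most $D$ to $|\hat V-V|$. Hence (2.1) gives
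$$P[z^2|A|>D+t]\le2e^{-2t^2/D}.\tag{2.12}$$

*Step 1: irregular samples.* Let $\beta,\beta'$ lie in the stated range. Put $b=1/\beta+1/\beta'$ and $\theta=1/(b\beta)$, and choose $k,k'$ by Lemma 2.2. Since $1/(k\beta)+1/(k'\beta')=b$,
$$T^+(\beta;y)+T^+(\beta';-y)\ge b\Big\{c_M\sum\xi_id(\hat\lambda y_i)-\eta z^2\Big\},$$
where $c_M>0$ depends only on $M$ and $I$. For $\eta\le c_M\varepsilon$, the interval is therefore nonempty.

Taking $k=1$ and using $\Psi_1(y)\ge y-Cy^2$, we get $T^+(y)\ge S-Cz^2/\hat\lambda$. The same holds for $-y$. Thus, for irregular samples,
$$|\hat T-S|\le Cz^2/\hat\lambda,\tag{2.13}$$
with $C$ independent of $M$ and $\varepsilon$.

If the sample is irregular and $\hat\lambda\le M$, then $\beta=1$ is in the range, so $\hat T\le T^+(1;y)$. For each fixed $k$, (2.2) gives
$$P\Big[\sum\xi_i\Psi_k(y_i)>T+\frac{z^2}2+\frac{(1+\eta)z^2}{2k}\Big]\le e^{-(1+\eta)z^2/2}.$$
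Apply this on a geometric grid of values of $k$, starting at $\theta_0$, with ratio $(1+2\eta)/(1+\eta)$. Monotonicity of $\Psi_k$ in $k$ yields
$$P[\hat T-T>z^2,\ \text{irregular},\ \hat\lambda\le M]\le C_{M,\eta}\,e^{-(1+\eta)z^2/2}.\tag{2.14}$$

*Step 2: the case $D\ge\varepsilon_1z^2$.* By Lemma 2.3 and Markov's inequality,
$$P\Big[\sum\xi_i\psi(y_i)-T>z^2-\tfrac12c_0D\Big]\le\exp(-z^2/2-c_0D/2).\tag{2.15}$$
For a regular sample, the Cauchy–Schwarz inequality and $\hat\lambda\ge\sqrt p$ show that both $\hat T$ and $\sum\xi_i\psi(y_i)$ are within $C\sqrt\varepsilon z^2+C$ of $S$. For an irregular sample with $\hat\lambda>M$, both are within $Cz^2/M$ of $S$, by (2.13). If $\hat V=0$, both vanish.

Choose $\varepsilon$ and $M$ so that, for large $z$, these cases all give
$$\Big|\hat T-\sum\xi_i\psi(y_i)\Big|\le\tfrac12c_0\varepsilon_1z^2 .$$
Since $\bar\Phi(z)\ge cz^{-1}e^{-z^2/2}$, (2.14) and (2.15) prove (2.10) in this case.

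*Step 3: linearization when $D<\varepsilon_1z^2$.* Put
$$\omega=\frac{1+\sqrt D}z,\qquad m=pq\sum_{\rm small}y_i^3,\qquad K=(q-p)m .$$
Then $|m|,|K|\le Cz\sqrt D$. The number $\omega$ is as small as we wish if $\varepsilon_1$ is small and $z$ is large.

Let $\chi(y)=y\psi_z'(y)-\psi_z(y)$. By Lemma 2.3, $|\chi(y)|\le C\min(1,|y|^3)$. For $\frac12\le\lambda\le2$,
$$\psi_z(\lambda y)/\lambda=\psi_z(y)+(\lambda-1)\chi(y)+O\big((\lambda-1)^2\min(1,|y|^3)\big).$$
Define
$$B=\sum(\xi_i-p)\chi(y_i),\qquad \nu=-\frac{pq}{2z^2}\sum\chi(y_i)=\frac{qK}{6z^2}+O\Big(\frac D{z^2}+\frac{\sqrt D}{z^3}\Big),$$
$$W_0=\sum\big\{\xi_i\psi_z(y_i)-py_i+\nu(\xi_i-p)y_i^2\big\}-z^2 .$$
In particular $|\nu|\le C\sqrt D/z$. If the sample is regular and $|A|\le\frac12$, then $\hat\lambda-1=-A/2+O(A^2)$, and so
$$\hat T-T-z^2=W_0+Z+R,\qquad |R|\le C\big(|A||B|+z\sqrt D\,A^2\big).\tag{2.16}$$

We next compute the cumulants of $W_0$. The terms of large units have total absolute value at most $CD$. Let $\kappa(t)$ be the cumulant generating function of the remaining part of $W_0$. By (2.9) and Taylor's formula, with $\nu m=O(D)$,
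$$\kappa(t)=z^2\big(\tfrac12t^2-t\big)+\tfrac16K\big(t^3-t+tz^{-2}\big)+O(D),\qquad|t|\le2.\tag{2.17}$$
The same expansion holds for the first three derivatives.

At $t=1$ we need more precision. Expand $\log(q+pe^v)$ about $v=\psi(y_i)$. Its derivative there is $p+pqy_i+O(y_i^2)$ for a small unit, and the derivative is always bounded by $1$. This gives
$$\log Ee^{W_0}=-\frac{z^2}2-\sum J(y_i)+\frac K{6z^2}+\frac{qKm}{6z^2}+O(\omega D).$$
Now put $\tau=1-K/(3z^2)$ and $W=\tau W_0$. Integrating $\kappa'$ from $1$ to $\tau$ changes this logarithm by $-K^2/(18z^2)+O(\omega D)$, and the large units change it by $O(\omega D)$. Hence
$$\log Ee^W=-\frac{z^2}2+\frac K{6z^2}-\sum J(y_i)+\frac{(q-p)(2q+p)}{18}\,\frac{m^2}{z^2}+O(\omega D).\tag{2.18}$$

If $p\ge\frac12$, the term in $m^2$ is nonpositive. If $p<\frac12$, fix $t_0\in(0,1)$. Units with $t_0<|y_i|\le1$ contribute at most $D/t_0$ to $|m|$. The Cauchy–Schwarz inequality for the other units gives
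$$m^2/z^2\le pq\sum_{|y_i|\le t_0}y_i^4+C\omega D/t_0 .$$
Compare this with (2.9), using
$$\frac{3q^2-p^2}{24}-\frac{(q-p)(2q+p)}{18}=\frac{q^2+4pq+p^2}{72}\ge\frac1{72}.$$
For $|y_i|>t_0$ use $J\ge c_0d$. Choosing first $t_0$ and then $\omega$ small, we obtain in both cases a constant $c_1>0$ such that
$$\log Ee^W\le-z^2/2+K/(6z^2)-c_1D.\tag{2.19}$$

Define $Q$ by $dQ/dP=e^W/Ee^W$. Under $Q$ the $\xi_i$ remain independent, with means $\tilde p_i=p+O(\min(1,|y_i|))$. The marks and $U$ are unaffected. By (2.17), the first three $Q$-cumulants of $W$, with the large units omitted, are
$$K/(6z^2)+O(D),\qquad z^2+K/3+O(D),\qquad K+O(D).\tag{2.20}$$
We also have
$$E_QA=O(\sqrt D/z),\qquad E_QB=O(D),\qquad \sum\chi(y_i)^2=O(D).\tag{2.21}$$

*Step 4: the case $\log^2z\le D<\varepsilon_1z^2$.* By (2.12), outside an event of probability at most $2e^{-2z^2}$ we have $|A|\le2\sqrt D/z\le\frac12$. Then $\hat\lambda\le M$, so irregular samples are covered by (2.14).

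For regular samples, (2.16) shows that $\hat T-T>z^2$ implies
$$W+C\omega|B|>-C\omega D-C .$$
By (2.1) and (2.21), $E_Qe^{C\omega|B|}\le2e^{C'\omega D}$. Markov's inequality and (2.19) therefore bound the probability of this event by $C\exp(-z^2/2-c_1D/2)$, provided $\omega$ is small enough. All three contributions are $o(\bar\Phi(z))$, uniformly in this case.

*Step 5: the case $0<D<\log^2z$.* Since $D$ may be arbitrarily small, every error term must now carry a factor $D$. We write $O^*(\cdot)$ for a bound that holds up to a fixed power of $\log z$. Put $D_4=\sum y_i^4\le D+D^2$.

Choose $y_0>0$ so that each of the sets $\{i:|y_i|\le y_0\}$ and $\{i:|y_i|\ge y_0\}$ carries at least half of $\sum y_i^2$. Then $y_0^2\le CD_4/z^2$, which is small. Let $E_1$ be the event that
$$\sum_{|y_i|\ge y_0}{}'\,y_i^2\ge\frac p8\sum y_i^2\qquad\text{and}\qquad\sum_{|y_i|\le y_0,\ i\text{ unmarked}}y_i^2\ge\frac18\sum y_i^2 .$$
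By (2.1), $E_1$ fails with probability at most $2\exp(-cz^4/D_4)$. This holds under both $P$ and $Q$, because $\sum|\tilde p_i-p|y_i^2=o(z^2)$. Let $E_2=\{|A|\le z^{-1/2}\}$. On $E_2$ the sample is regular. With (2.12), for large $z$,
$$P[E_1^c]+P[E_2^c]\le De^{-z^2}.\tag{2.22}$$

Let $\mathcal F$ be generated by all the marks and by the $\xi_i$ of marked units. Both $E_1$ and $s=\tau\hat s$ are $\mathcal F$-measurable. On $E_1$,
$$\hat s\ge y_0,\qquad s^2=O^*(D/z^2).$$
If $|y_i|\le y_0$, the coefficient of $\xi_i$ in $W$ lies between $\tau|y_i|/2$ and $2\tau|y_i|$ in absolute value. Multiplying the characteristic functions of the unmarked units of this kind gives, on $E_1$,
$$\big|E_Q[e^{iuW}\mid\mathcal F]\big|\le e^{-cz^2u^2},\qquad|u|\le1/s.\tag{2.23}$$
The characteristic function of $sU$ vanishes for $|u|>1/s$. So on $E_1$, the variable $W+sU$ has a conditional density bounded by $C/z$. This density bound remains true if the log odds of each $\xi_i$ are changed by a bounded amount.

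We must estimate
$$\Theta=E_Q\big[e^{-W};\ W+\tau Z+\tau R>0,\ E_1\cap E_2\big].$$

(a) *Removal of $R$.* Put
$$L_1=D_4^{-1/2}\sum(\xi_i-\tilde p_i)y_i^2,\qquad L_2=D^{-1/2}\sum(\xi_i-\tilde p_i)\chi(y_i),\qquad \Gamma=1+|L_1|+|L_2| .$$
The coefficients of $L_1$ and $L_2$ have bounded sums of squares, so $E_Qe^{\pm L_1\pm L_2}\le C$. By (2.21), $|A|\le C\Gamma\sqrt D/z$ and $|B|=O^*(\Gamma\sqrt D)$. It follows from (2.16) that on $E_2$,
$$\tau|R|\le\min(\rho\Gamma^2,\ \Gamma/2),\qquad \rho=O^*(D/z).$$

On $E_1\cap E_2$, given the sample and the marks, the event $Z\ne\hat sU$ has probability $O(s^2)$. On that event the integrand in $\Theta$ is at most $e^{\Gamma/2}$. Its contribution to $\Theta$ is therefore $O^*(D/z^2)$.

Otherwise $\tau Z=sU$ and $|sU|\le2$. The part on which $W+sU\le0$ contributes at most
$$\sum_{j\ge1}e^{2+(j+1)/2}\,Q\big[\Gamma\ge j,\ |W+sU|\le\rho(j+1)^2,\ E_1\big].$$
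Use $1_{\{\Gamma\ge j\}}\le e^{1-j}\sum_{\pm,\pm}e^{\pm L_1\pm L_2}$. Tilting $Q$ by any of these four factors changes each log odds by a bounded amount, so the density bound applies. The displayed sum is thus $O(\rho/z)=O^*(D/z^2)$.

For the remaining part, put $g(w)=e^{-w}1_{\{w>0\}}$ and use $e^v1_{\{|v|\le2\}}\le1+v+2v^2$. We obtain
$$\Theta\le E_Q\big[(1+sU)\,g(W+sU);\ E_1\big]+O^*(D/z^2).\tag{2.24}$$

(b) *Fourier inversion.* For fixed $s$, let $k_s(u)=E(1+sU)e^{iusU}$. This function is bounded, vanishes for $|u|\ge1/s$, and equals $1+O(s^2(1+u^2))$. The expectation in (2.24) is
$$\frac1{2\pi}E_Q\Big[1_{E_1}\int E_Q[e^{iuW}\mid\mathcal F]\,\frac{k_s(u)}{1+iu}\,du\Big].$$
Let $u_0=cD^{-1/4}$ with $c$ small. On $E_1$ we have $u_0<1/s$. By (2.23), restricting the integral to $|u|\le u_0$ and replacing $k_s$ by $1$ cost $O^*(D/z^2)$. Removing the indicator then costs at most $u_0Q[E_1^c]=O(D/z^2)$. Hence
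$$\Theta\le\frac1{2\pi}\int_{-u_0}^{u_0}\frac{E_Qe^{iuW}}{1+iu}\,du+O^*(D/z^2).\tag{2.25}$$

(c) *Cancellation of the skewness term.* Each small unit has $|y_i|\le D^{1/4}$. For $|u|\le u_0$ we may therefore expand the logarithms of their characteristic functions to third order, with total remainder $O(Du^4)$. The large units contribute a factor $1+O(D|u|)$. By (2.20),
$$E_Qe^{iuW}=e^{-z^2u^2/2}\{1+K\ell(u)\}+O\Big(\big\{D|u|+Du^4+K^2|\ell(u)|^2\big\}e^{-z^2u^2/4}\Big),$$
where $\ell(u)=(iuz^{-2}-u^2-iu^3)/6$. Since $K^2\le Cz^2D$, the remainder integrates to $O(D/z^2)$. Extending the integral of the main term to the whole line costs no more.

Now
$$\frac{\ell(u)}{1+iu}=\frac{z^{-2}-u^2}6-\frac1{6z^2(1+iu)} .$$
The first term integrates to zero against $e^{-z^2u^2/2}$. Also
$$\frac1{2\pi}\int\frac{e^{-z^2u^2/2}}{1+iu}\,du=e^{z^2/2}\bar\Phi(z),$$
which is of order $1/z$. Thus (2.25) becomes
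$$\Theta\le e^{z^2/2}\bar\Phi(z)\big\{1-K/(6z^2)+O^*(D/z)\big\}.$$
Multiply by $Ee^W$, and use (2.19) and $1+v\le e^v$. The terms in $K$ cancel. Together with (2.22), this gives for large $z$
$$P[\hat T-T>z^2]\le\bar\Phi(z)e^{-c_1D/2}+De^{-z^2}.$$
Finally, $1-e^{-c_1D/2}\ge cD/\log^2z$ in the present case. The right side is therefore at most $\bar\Phi(z)$. □

## 3. Inequalities for samples of fixed size

We center the data at a pilot estimate and then extract a Bernoulli sample. Comparison with Bernoulli sampling goes back to Hájek (1960). The pilot is the familiar median of means; see Devroye et al. (2016).

PROOF OF COROLLARY 1.1. Let $L$ be the least odd integer not below $8n\delta^2$, and put $k=L\lceil1/\delta\rceil$. Then $k\le Cn\delta\le n/2$ if $c$ is small.

From $X_1,\dots,X_k$ we can generate $k$ draws *with* replacement from the population. If $j$ distinct units have been used so far, repeat one of them at random with probability $j/N$, and otherwise take the next $X_i$. Split these draws into $L$ equal blocks, and let $\tilde\mu$ be the median of the block means. Chebyshev's inequality and (2.1) give
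$$P[(\tilde\mu-\mu)^2>4\delta\sigma^2]\le e^{-L/8}\le e^{-z^2}/n .$$

Put $p=(n-k)/(N-k)-\delta=n/N+O(\delta)$. For small $c$, this lies in a fixed compact subset of $(0,f^*)$. Let $n'$ be an independent binomial $(N-k,p)$ variable, and imagine the draws continued until the population is exhausted. Given the pilot stage, $X_{k+1},\dots,X_{k+n'}$ form a Bernoulli$(p)$ sample of the remaining units. By (2.1),
$$P[n'>n-k]\le e^{-2(N-k)\delta^2}\le e^{-z^2}/n .$$

Let $\hat T$ be the estimator of Theorem 2.1 for the remaining values centered at $\tilde\mu$, at level $z'=z+n^{-1/2}$. If $n'\le n-k$, the required observations are available, and we set
$$\hat\mu=\tilde\mu+\frac1N\Big\{\sum_{i\le k}(X_i-\tilde\mu)+\frac{\hat T}p\Big\}.$$
Otherwise set $\hat\mu=\bar X_n$.

Outside the two exceptional events, $\hat\mu-\mu=(\hat T-T)/(pN)$ and $V\le pqN(1+4\delta)\sigma^2$. Consequently $z'\sqrt V/(pN)\le(1+C\delta)z\sigma_n$. Apply Theorem 2.1 conditionally on the pilot stage. Each probability in (1.2) is then at most
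$$\bar\Phi(z')+2e^{-z^2}/n,$$
which is at most $\bar\Phi(z)$ when $z_0$ is large. □

## 4. Other applications

Throughout this section the hypotheses of Corollary 1.1 are assumed.

(i) *An exponential bound in terms of the variance.* With $t=(1+C\delta)z\sigma_n$ and $\sigma>0$, (1.2) implies
$$P[\hat\mu-\mu>t]\le\exp\Big\{-\frac{nt^2}{2(1+C\delta)^2(1-f_n)\sigma^2}\Big\}.$$
For $z=o(\sqrt n)$ this has the exponent Serfling sought, up to a factor $1+o(1)$, with $\hat\mu$ in place of $\bar X_n$.

(ii) *Confidence intervals.* Suppose that $\sigma\le\sigma_0$ is known. Then
$$\hat\mu\pm(1+C\delta)z\sigma_0\{(1-f_n)/n\}^{1/2}$$
covers $\mu$ with probability at least $1-2\bar\Phi(z)$. The center does not depend on $\sigma_0$, so a conservative variance bound does not harm the point estimate.

## 5. Sharpness considerations and open questions

The following lower bound identifies the critical fraction. It also limits the confidence levels at which (1.2) can hold.

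**THEOREM 5.1.** *Let $N\to\infty$ and $n/N\to f\in(0,1)$. Put $q=1-f$ and fix $z>0$. Then $\liminf w_{n,N}(z)\ge z$, and the inequality is strict if*
$$(3q^2-f^2)(z^2-1)<12fq.\tag{5.1}$$
*This holds even for estimators that use $\sigma$.*

PROOF. Let $y$ be a fixed finite list with positive sum, and put
$$\rho(y)=(f/q)^{1/2}\sum y_i\Big/\Big(\sum y_i^2\Big)^{1/2}.$$
Let $e(y)$ be the least possible average of the two error probabilities in testing $y$ against $-y$ from the values in a Bernoulli$(f)$ sample.

Pad $y$ and $-y$ with zeros to size $N$. The two populations have the same variance, and their ratios $\mu/\sigma_n$ tend to $\pm\rho(y)$. The sample counts of the nonzero values are sufficient, and their laws converge in total variation to those under Bernoulli sampling. Using the sign of $\hat\mu$ as a test, we see that
$$e(y)>\bar\Phi(z)\quad\text{implies}\quad\liminf w_{n,N}(z)\ge\rho(y).\tag{5.2}$$

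Let $y$ consist of $j$ copies of $b$ and $k$ copies of $-b$, where $j>k$ and $b=(j-k)/(j+k)$. Let $W$ be the difference of independent binomial $(j,f)$ and binomial $(k,f)$ variables. The likelihood ratio test chooses the more frequent sign, so
$$e(y)=P[W<0]+\tfrac12P[W=0]=\frac12-\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{Im}Ee^{iuW}\,\cot\frac u2\,du .$$

Put $v=(j+k)fq$ and $\rho=\rho(y)=f(j-k)/\sqrt v$. Let $v\to\infty$ with $\rho$ bounded. We have $|Ee^{iuW}|\le e^{-cvu^2}$ on $[-\pi,\pi]$. For $|t|\le c\sqrt v$,
$$\log Ee^{itW/\sqrt v}=i\rho t-\frac{t^2}2-\frac{i\rho q(q-f)t^3}{6v}+\frac{(1-6fq)t^4}{24v}+O\Big(\frac{|t|^5+t^6}{v^2}\Big).$$
Insert this and $\cot(u/2)=(2/u)\{1-u^2/12+O(u^4)\}$ in the integral. Evaluating the Gaussian integrals gives
$$e(y)=\bar\Phi(\rho)+\frac{\rho\,\Phi'(\rho)}{24v}\big\{12fq-(3q^2-f^2)(\rho^2-1)\big\}+o(1/v).\tag{5.3}$$
We may let $\rho$ tend to any number in $(0,z)$. Hence (5.2) proves the first assertion.

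Now assume (5.1). Put $\beta=2f/(qz^2)$, and take $j-k=2l$ and $j+k=2\lfloor\beta l^2\rfloor$. There are integers $l\to\infty$ along which the fractional part of $\beta l^2$ tends to zero. This is clear for rational $\beta$. For irrational $\beta$ it follows from the equidistribution of $\beta l^2$ modulo one (Weyl, 1916). Along such a sequence, $z\le\rho\le z+o(1/v)$. By (5.3), some list therefore has $\rho(y)\ge z$ and $e(y)>\bar\Phi(z)$.

Append to this list $m+1$ copies of $b'=1/(2m+1)$ and $m$ copies of $-b'$. This increases $\rho^2$ by $fb'/q$. It changes $e(y)$ by $o(1)$ as $m\to\infty$, because the total variation distance between the binomial $(m,f)$ and $(m+1,f)$ laws tends to zero. For large $m$, (5.2) gives the strict inequality. □

PROOF OF COROLLARY 1.2. Part (a) follows from Corollary 1.1 and the first assertion of Theorem 5.1. For (b), the condition $f\ge f^*$ is equivalent to $3q^2\le f^2$, and then (5.1) holds for all $z\ge1$. □

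Theorem 5.1 also shows that, for $f<f^*$, any admissible threshold satisfies
$$z_0(f)^2\ge1+\frac{12fq}{3q^2-f^2}.$$
Some restriction to high confidence is therefore necessary, and $z_0(f)\to\infty$ as $f\uparrow f^*$. For example, $z_0(\frac12)\ge\sqrt7$, and the customary multiplier $1.96$ is unattainable with equal tail bounds when $f\ge0.39$.

Our proof of Theorem 2.1 does not give a threshold of practical size. The main open question is the least value of $z_0(f)$, and in particular whether $1.96$ is attainable at small sampling fractions. We also do not know whether the auxiliary randomization can be avoided, or the exact asymptotic value of $w_{n,N}(z)$ under (5.1).

## REFERENCES

[1] Bardenet, R. and Maillard, O.-A. (2015). Concentration inequalities for sampling without replacement. *Bernoulli* **21** 1361–1385.

[2] Bickel, P. J. and Lehmann, E. L. (1981). A minimax property of the sample mean in finite populations. *Ann. Statist.* **9** 1119–1122.

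[3] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

[4] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, **2**, 2nd ed. Wiley, New York.

[6] Greene, E. and Wellner, J. A. (2017). Exponential bounds for the hypergeometric distribution. *Bernoulli* **23** 1911–1950.

[7] Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[9] Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proc. 62nd IEEE Symposium on Foundations of Computer Science* 672–683.

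[10] Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* **2** 39–48.

[11] Shekhar, S. and Ramdas, A. (2026). Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423.

[12] van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

[13] Weyl, H. (1916). Über die Gleichverteilung von Zahlen mod. Eins. *Math. Ann.* **77** 313–352.
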